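# Sharp Rank-Sparsity Thresholds for Robust Matrix Completion and Task Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex program that Yu et al. (2018) use to recover a task-similarity matrix $X$ from partial observations with errors $E$. Their guarantee requires $\mu(E)\xi(X)\le 1/(4k+5)$, where $k$ is the rank and $\mu,\xi$ are the rank-sparsity incoherence parameters. We find the best possible right-hand side for errors in arbitrary positions. With all entries observed it is $1/\sqrt2$. With entries sampled at rate $p$ it is asymptotically $\sqrt{p/2}$, and $\sqrt{2p}$ for symmetric matrices. The sampling results need enough observations: $\omega(n\log n)$ suffice for $n\times n$ matrices of bounded rank and coherence. The convex program attains these thresholds, and explicit examples show that no algorithm exceeds them in the worst case. With a sample size polynomially larger in the rank and coherence, we also determine the program's threshold for each individual matrix. Finally, we show that the original guarantee is false as stated.

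## 1 Introduction

The RobustTC algorithm (Yu et al., 2018) groups learning tasks by how well they transfer to one another. It evaluates some task pairs, completes the resulting similarity matrix by minimizing a nuclear norm plus an $\ell_1$ norm, and clusters the output. Its analysis uses the product $\mu(E)\xi(X)$ of Chandrasekaran et al. (2011), who proved exact recovery from full observations when this product is below $1/6$. Yu et al. state that $O(n\log^2 n)$ correct entries suffice when it is at most $1/(4k+5)$.

In that statement, the tolerated corruption depends on the rank and not on the sampling rate. We show that the true dependence is the reverse, and we find the constants.

| Observations | Matrices | Sharp condition |
|---|---|---|
| all entries | all | $\mu(E)\xi(X)<1/\sqrt2$ |
| any fixed set $\Omega$, with $E\ne0$ | all | $(2\mu(E)^2+\mu(\Omega^c)^2)\,\xi(X)^2<1$ |
| rate $p$, under Eq. (2) | all | $\mu(E)\xi(X)<(1\pm o(1))\sqrt{p/2}$ |
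| rate $p$, under Eq. (2) | symmetric | $\mu(E)\xi(X)<(1\pm o(1))\sqrt{2p}$ |
| rate $p$, under Eq. (3) | each fixed $X$ | $\mu(E)<(1\pm o(1))\sqrt{p\,d(X)}$ |

The first four rows are worst-case optimal among all algorithms. The last row is sharp for the convex program. There, $d(X)$ is the number of errors that $\ell_1$ regression can correct in the row and column spaces of $X$. In every row the errors may be chosen after the sample is seen.

Our proofs bound the share of the $\ell_1$ norm of a perturbation that can lie on the corrupted entries. The usual estimate adds a row term, a column term and a cross term. We show that the cross term can be cancelled. We also show that, when $\mu(E)$ is controlled, the row and column terms are large together only on a sparse set. A uniform sampling inequality then carries the resulting constants to small $p$.

## 2 Problem Definition

**Robust Matrix Completion.** Let $n\ge2$, and let $X\in\mathbb R^{n\times n}$ have rank $k\ge1$ and compact singular value decomposition $U\Sigma V^\top$. We observe $Y=X+E$ on a set $\Omega$, where $E$ has support $\Delta\subseteq\Omega$. For a set $S$ of positions, $P_S$ sets the entries outside $S$ to zero. The program is

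$$\min_{\hat X,\hat E}\ \|\hat X\|_*+\lambda\|\hat E\|_1\quad\text{s.t.}\quad P_\Omega(\hat X+\hat E)=P_\Omega(Y).\tag{1}$$

It *recovers* $(X,E)$ if this pair is its unique optimum. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral or Euclidean norm.

We say that $\Omega$ is *sampled at rate $p$* if each position is included with probability $p$. The positions are either all independent, or independent for $i\le j$ and then mirrored. Our theorems hold in both models.

**Incoherence.** Put $P_U=UU^\top$, $P_V=VV^\top$ and $T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times k}\}$. Following Chandrasekaran et al. (2011), define

$$\xi(X)=\max_{N\in T,\ \|N\|\le1}\|N\|_\infty,\qquad \mu(S)=\max_{N=P_SN,\ \|N\|_\infty\le1}\|N\|,\qquad \mu(E)=\mu(\Delta).$$

The number $\mu(S)$ is the spectral norm of the indicator matrix of $S$. Hence $S$ has at most $\mu(S)^2$ positions in any row or column. We also use

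$$a=\max_i\|P_Ue_i\|,\quad b=\max_j\|P_Ve_j\|,\quad \beta=\max(a,b),\quad \nu=n\beta^2,\quad \gamma=\|UV^\top\|_\infty .$$

Here $\nu\ge1$ is the rank times the standard coherence, and $\gamma\le ab$. Lemma 1 in Appendix A gives $\beta\le\xi(X)\le a+b$.

**Task-Similarity Matrices.** The *cluster matrix* of a partition of the tasks has entry $1$ for two tasks in the same cluster and $0$ otherwise. If the smallest cluster has $m$ tasks, then $\beta^2=\gamma=1/m$.

## 3 Recovery Thresholds

All proofs for this section are in the appendices.

### 3.1 Fixed Observations

**Theorem 1.** *Let $\Omega$ be arbitrary and $E\ne0$. If*

$$\big(2\mu(E)^2+\mu(\Omega^c)^2\big)\,\xi(X)^2<1,$$

*then (1) with $\lambda=1/(2\mu(E)+\mu(\Omega^c))$ recovers $(X,E)$.*

With all entries observed, this raises the constant $1/6$ to $1/\sqrt2$. The condition has the form of the errors-and-erasures bound of coding theory, with $\xi(X)^{-2}$ in the role of the minimum distance.

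### 3.2 Sampled Observations

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $0<\varepsilon\le1/2$, and sample $\Omega$ at a rate*

$$p\ge C\varepsilon^{-4}\big(\beta^2\log n+n\gamma^2\big).\tag{2}$$

*With probability at least $1-n^{-3}$, program (1) with $\lambda=c/\sqrt{np}$ recovers $(X,E)$ for every $E$ supported in $\Omega$ with*

$$\mu(E)\,\beta\le(1-\varepsilon)\sqrt{p/2}.$$

*In particular, $\mu(E)\xi(X)\le(1-\varepsilon)\sqrt{p/2}$ suffices. If $X$ is symmetric, $\mu(E)\xi(X)\le(1-2\varepsilon)\sqrt{2p}$ suffices.*

**Remark: Number of Task Pairs.** For $k$ equal clusters and fixed $\varepsilon$, Eq. (2) asks for $O(kn\log n+k^2n)$ evaluated pairs. The choice of $\lambda$ uses no knowledge of $X$ or $E$.

### 3.3 The Threshold of an Individual Matrix

For $x\in\mathbb R^n$, let $g_x(d)$ be the sum of the $d$ largest values $|x_i|$, extended linearly to real $d\in[0,n]$. Let $d(X)$ be the largest $d$ such that $g_x(d)\le\|x\|_1/2$ for every $x$ in the column space or the row space of $X$.

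Such vectors satisfy $\|x\|_\infty\le\beta^2\|x\|_1$, because the entries of $P_U$ and $P_V$ are at most $\beta^2$ in magnitude. Therefore

$$\frac1{2\beta^2}\le d(X)\le \frac n2 .$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and sample $\Omega$ at a rate satisfying*

$$np\ge C\varepsilon^{-4}\big(\nu^3\log n+\nu^8\big).\tag{3}$$

*With probability at least $1-n^{-3}$, both statements below hold.*

*(a) Program (1) with $\lambda=100\nu^2/(\varepsilon np)$ recovers $(X,E)$ for every $E$ supported in $\Omega$ with $\mu(E)\le(1-\varepsilon)\sqrt{p\,d(X)}$.*

*(b) There is an $E$, supported in one row or column of $\Omega$, with $\mu(E)\le(1+\varepsilon)\sqrt{p\,d(X)}$, such that $(X,E)$ is not optimal for any $\lambda>0$.*

**Remark: Two Examples.** A cluster matrix has $d(X)=m/2$, which is the least value its coherence allows. For fixed rank and uniformly random singular spaces, $\nu=O(\log n)$ with high probability. In that case $d(X)/n$ tends in probability to $\Pr(|\mathcal N(0,1)|>\sqrt{2\log2})\approx0.239$, the decoding constant of Dwork et al. (2007).

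## 4 Hard Instances

### 4.1 Limits for Every Algorithm

Call two distinct matrices $X,X'$ *confusable at level $t$* if there are $E,E'$ supported in $\Omega$ such that

$$P_\Omega(X+E)=P_\Omega(X'+E'),\qquad \mu(E)\xi(X)\le t,\qquad \mu(E')\xi(X')\le t .$$

The two instances give the same input, so no algorithm can be correct on both.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$ and let $n\to\infty$.*

*(a) Fix integers $k,r\ge1$ and $f\ge0$. There are a set $\Omega$ with $\mu(\Omega^c)^2=f$, distinct binary rank-$k$ matrices $X,X'$, and errors with $\mu(E)^2=\mu(E')^2=r$ that give identical observations. Both $(2r+f)\xi(X)^2$ and $(2r+f)\xi(X')^2$ tend to $1$.*

*(b) Fix $k$ and sample at a rate with $np\to\infty$. There are binary rank-$k$ matrices with bounded $\nu$ that are confusable at level $(1+\varepsilon)\sqrt{p/2}$ with probability tending to $1$.*

*(c) Let $X$ be any cluster matrix whose smallest cluster has size $m$, and sample at a rate with $pm\to\infty$. Obtain $X'$ by zeroing the row and column of one task in that cluster. With probability tending to $1$, the two matrices are confusable at level $(1+\varepsilon)\sqrt{2p}$. On their common observations, $X$ is not optimal in (1) for any $\lambda$.*

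*Proof.* For (a) and (b), let $X$ consist of $k$ all-ones blocks of size $\ell\times\lfloor n/k\rfloor$ on disjoint rows and columns. Obtain $X'$ by zeroing one column of the first block. By Lemma 1, both matrices satisfy

$$\ell^{-1/2}\le\xi\le\ell^{-1/2}+(\lfloor n/k\rfloor-1)^{-1/2}.$$

They differ in $\ell$ positions of one column. Suppose $q$ of these are observed. Report $0$ on $\lceil q/2\rceil$ of them and $1$ on the rest, and report the common value everywhere else. Then $\mu(E)^2=\lceil q/2\rceil$ and $\mu(E')^2=\lfloor q/2\rfloor$.

For (a), take $\ell=2r+f$ and let $\Omega^c$ consist of $f$ of the $\ell$ positions.

For (b), take $\ell=\lfloor\varepsilon^2n/(4k)\rfloor$. Then $\nu$ is bounded, $\xi\le(1+\varepsilon/2+o(1))\ell^{-1/2}$, and $q/(p\ell)\to1$ in probability. This gives the stated level.

For (c), let $j$ be the chosen task. The matrices differ at $(j,j)$ and on two arms of $m-1$ positions, one in row $j$ and one in column $j$. Split the observed positions of each arm as above, and report $0$ at $(j,j)$ if it is observed. Under mirrored sampling this can be done symmetrically.

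The two arms share no row or column. Thus, with probability tending to $1$,

$$\mu(E),\ \mu(E')\le1+(1+o(1))\sqrt{pm/2}.$$

Both matrices have $\xi\le2/\sqrt{m-1}$, which gives the stated level. Finally, $\|E'\|_1\le\|E\|_1$ and $\|X'\|_*=n-1<\|X\|_*$, so $X$ is never optimal. ∎

The matrices in (b) satisfy Eq. (2) whenever $np/\log n\to\infty$, so the upper and lower bounds meet in the same regime.

In (c), $X'$ describes a task that belongs to no cluster. The impossibility statement applies to algorithms that must allow such a task. The failure of (1) needs no such proviso.

### 4.2 The Original Guarantee

The theorem in Appendix A of Yu et al. (2018) considers $m_1$ uniformly sampled entries, of which $m_2$ random ones are corrupted. Write $z=\mu(E)\xi(X)$. For bounded coherence parameters, it asserts recovery with high probability when $m_1-m_2\ge Cn\log^2n$, $z\le1/(4k+5)$, and

$$\xi(X)\,\frac{1-(2k-1)z}{1-2(k+1)z}<\lambda<\xi(X)\,\frac{1-(4k+5)z}{(k+2)z}.\tag{4}$$

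Theorem 4 places the errors adversarially, so it does not by itself contradict this assertion. The next example does.

**Proposition 5.** *For $k=2$ and even $n\to\infty$, there are random instances that meet these conditions with probability $1-o(1)$, with $m_1-m_2\sim n^{3/2}/200$, on which every algorithm succeeds with probability $o(1)$.*

*Proof.* Let $X$ be a uniformly random cluster matrix with two equal clusters. Sample positions independently at rate $p=n^{-1/2}/100$, and flip each observed bit with probability $1/2$. Given $m_1$ and $m_2$, the observed and corrupted positions are uniform, as required.

By Chernoff bounds, with probability $1-o(1)$ we have $m_1-m_2\sim n^2p/2$, $E\ne0$, and at most $np$ errors in each row and column. Then $\mu(E)\le np$. Since $\xi(X)\le2\sqrt{2/n}$, we get $z<0.03<1/13$, and $\lambda=2\xi(X)$ satisfies Eq. (4). However, the observations are independent of $X$. ∎

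With this $p$ and $\lambda$, program (1) fails even when only one bit is flipped, because $\hat X=0$ costs at most $\lambda m_1<n$. The original proof applies $\|N\|_\infty\le\xi(X)\|N\|$ to matrices supported on $\Omega$, although this inequality is available only on $T$. The experiments of Yu et al. do not depend on that theorem.

## 5 Related Work

**Rank-Sparsity Incoherence.** Chandrasekaran et al. (2011) introduced $\mu$ and $\xi$ and proved the bound $1/6$. The closest result to Theorem 1 is by Hsu et al. (2011), who treat full observations using row and column error counts. Bounding those counts by $\mu(E)^2$ and taking their slack parameter to $1$ gives the condition $\mu(E)(a+b)<1/\sqrt2$.

Together with our Lemma 1, their result therefore implies the fully observed case of Theorem 1 in the limit $\xi\to0$. Our Lemma 3 is essentially their estimate. Theorem 1 removes the limit and adds erasures, and Theorem 4 shows optimality. For symmetric matrices satisfying Eq. (2), Theorem 2 asymptotically doubles the value of $\mu(E)$ allowed by that condition, even at $p=1$.

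**Completion with Errors.** Chen et al. (2013) combine random sampling with errors in fixed positions, and also give a deterministic result for errors and erasures. Li (2013) treats randomly placed errors. Cherapanamjeri et al. (2017) give a nonconvex method that tolerates an order-optimal fraction of errors. These works do not identify a sharp constant. Chen et al. (2014) and Vinayak et al. (2014) analyze programs of the form (1) for cluster matrices with random flips.

Without errors, $O(\nu n\log n)$ samples suffice for nuclear norm minimization (Hariri, 2026; Yan et al., 2026). We do not know whether the term $n\gamma^2$ in Eq. (2) is necessary.

**$\ell_1$ Decoding.** The quantity $d(X)$ comes from the standard criterion for error correction by $\ell_1$ minimization (Candès and Tao, 2005; Dwork et al., 2007). Our sampling lemma uses the symmetrization and contraction argument familiar from $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015).

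## 6 Conclusion

Given enough samples, the largest value of $\mu(E)\xi(X)$ that guarantees recovery is set by the sampling rate, and the convex program in RobustTC reaches it. It remains open whether the same thresholds hold with a sample size linear in $\nu$. We have not tried to optimize the powers of $\nu$ in Eq. (3).

## Appendix A: Deterministic Estimates

For a matrix $H$, write

$$R=(I-P_U)H(I-P_V),\qquad \rho(H)=\|R\|_*,\qquad M(H)=\|P_\Omega H\|_1-2\|P_\Delta H\|_1 .$$

The projection onto $T$ is $P_TN=P_UN+NP_V-P_UNP_V$. For every $N$,

$$\langle N,H\rangle=\langle P_TN,H\rangle+\langle N,R\rangle\le\langle P_TN,H\rangle+\|N\|\,\rho(H).\tag{5}$$

**Lemma 1.** *We have $\xi(X)=\sin\min(\arcsin a+\arcsin b,\ \pi/2)$. In particular $\beta\le\xi\le a+b$. If $\xi<1$, then*

$$\xi^2=a^2+b^2+2ab\sqrt{1-\xi^2}.$$

*Proof.* Fix $(i,j)$, and let $\|P_Ue_i\|=\sin\phi_1$ and $\|P_Ve_j\|=\sin\phi_2$ with $\phi_1,\phi_2\in[0,\pi/2]$. We show that the maximum of $N_{ij}$ over $N\in T$ with $\|N\|\le1$ is $\sin\min(\phi_1+\phi_2,\pi/2)$.

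If either angle is $\pi/2$, take $N=e_ie_j^\top\in T$. Otherwise put $s_l=\sin\phi_l$ and $c_l=\cos\phi_l$, and write

$$e_i=s_1x+c_1x',\qquad e_j=s_2y+c_2y'.$$

Here $x,y$ are unit vectors in the ranges of $U,V$, and $x',y'$ are unit vectors in their orthogonal complements.

Suppose $c_1c_2\ge s_1s_2$. The matrix $N=xy'^\top+x'y^\top$ attains $s_1c_2+c_1s_2$. Conversely, every $N\in T$ has $x'^\top Ny'=0$. So $N_{ij}$ is the inner product of $N$ with the matrix whose coordinates in $(x,x')$ and $(y,y')$ are

$$A=\begin{pmatrix}s_1s_2&s_1c_2\\c_1s_2&s_1s_2\end{pmatrix}.$$

We have $\|A\|_*^2=\|A\|_F^2+2|\det A|=(s_1c_2+c_1s_2)^2$, which gives the upper bound.

Suppose $c_1c_2<s_1s_2$. Then

$$N=e_ie_j^\top-\frac{c_1c_2}{s_1s_2}(c_1x-s_1x')(c_2y-s_2y')^\top$$

lies in $T$. The two bracketed unit vectors are orthogonal to $e_i$ and $e_j$ respectively, so $\|N\|=N_{ij}=1$.

Now maximize over $(i,j)$. The last formula of the lemma is the identity $\sin^2(\phi_1+\phi_2)=s_1^2+s_2^2+2s_1s_2\cos(\phi_1+\phi_2)$. ∎

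**Lemma 2.** *If $\rho(H)-\gamma\|H\|_1+\lambda M(H)>0$ for all $H\ne0$, then (1) recovers $(X,E)$.*

*Proof.* For $\hat X=X+H$, the unique best $\hat E$ is $E-P_\Omega H$. Its $\ell_1$ norm is at least $\|E\|_1+M(H)$.

The directional derivative of the nuclear norm at $X$ along $H$ is $\langle UV^\top,H\rangle+\rho(H)$ (Watson, 1992). By convexity, $\|X+H\|_*\ge\|X\|_*+\rho(H)-\gamma\|H\|_1$. ∎

**Lemma 3.** *If $\mu(S)\le s$, then*

$$\|P_SH\|_1\le\big((a^2+b^2)s^2+abs\big)\|H\|_1+s\rho(H).$$

*Proof.* Apply Eq. (5) to $N=P_S\operatorname{sgn}(H)$. This matrix has norm at most $s$ and at most $s^2$ nonzero entries in each row and column. So the entries of $P_UN$, $NP_V$ and $P_UNP_V$ are bounded by $a^2s^2$, $b^2s^2$ and $abs$ respectively. ∎

The next lemma has no cross term $ab$. It replaces the orthogonal projection of $N$ onto $T^\perp$ by a better element of $T^\perp$.

**Lemma 4.** *If $S$ has at most $D$ positions in each row and column, then*

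$$\|P_SH\|_1\le D\big((a^2+b^2)\|H\|_1+\rho(H)\big).$$

*Proof.* By König's edge-colouring theorem, $S$ is a union of at most $D$ matchings. It suffices to treat one matching. Extend it to a signed permutation matrix $N$ with $\langle N,H\rangle\ge\|P_SH\|_1$.

The singular value decomposition of $U^\top NV$ gives orthonormal bases $(x_t)$ of the range of $U$ and $(y_t)$ of the range of $NV$. They satisfy $x_t^\top y_t=c_t\in[0,1]$ and $x_t^\top y_{t'}=0$ for $t\ne t'$. Define

$$Z=I-\sum_{t=1}^k\frac{x_tx_t^\top+y_ty_t^\top+c_t(y_tx_t^\top-x_ty_t^\top)}{1+c_t^2}.$$

Direct multiplication gives

$$Zy_t=0,\qquad x_t^\top Z=0,\qquad Z(x_t-c_ty_t)=-\frac{2c_t}{1+c_t^2}\,(y_t-c_tx_t).$$

The spaces $\operatorname{span}(x_t,y_t)$ are mutually orthogonal and invariant under $Z$, and $Z$ is the identity on their common orthogonal complement. The vector $x_t-c_ty_t$ is orthogonal to $y_t$ and has the same length as $y_t-c_tx_t$. Hence $\|Z\|\le1$. Also $ZN\in T^\perp$, so $\langle ZN,H\rangle\le\rho(H)$.

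Let $w_{t,i}=(x_t(i),y_t(i))^\top$. Then $\sum_t\|w_{t,i}\|^2\le a^2+b^2$, and

$$(I-Z)_{il}=\sum_t \frac1{1+c_t^2}\,w_{t,i}^\top\begin{pmatrix}1&-c_t\\c_t&1\end{pmatrix}w_{t,l}.$$

The $2\times2$ matrix has norm $\sqrt{1+c_t^2}$. By Cauchy–Schwarz, $\|I-Z\|_\infty\le a^2+b^2$. The matrix $N-ZN$ has the same entries up to order and sign. Therefore

$$\langle N,H\rangle=\langle N-ZN,H\rangle+\langle ZN,H\rangle\le(a^2+b^2)\|H\|_1+\rho(H).\qquad∎$$

We next replace $a^2+b^2$ in the leading term of Lemma 3 by $\max(a^2,b^2)$.

**Lemma 5.** *If $s\ge1$ and $\mu(S)\le s$, then*

$$\|P_SH\|_1\le\beta^2s^2\big(1+4/\sqrt s\big)\|H\|_1+2s\rho(H).$$

*Proof.* Let $N=P_S\operatorname{sgn}(H)$, $F=P_UN$, $G=NP_V$ and $\theta=\beta^2s^2$. The entries of $F$ and $G$ are at most $\theta$ in magnitude. Since $\|N\|\le s$, each row of $F$ and each column of $G$ has squared length at most $\theta$.

Let $B$ be the set of positions where both $|F_{ij}|$ and $|G_{ij}|$ exceed $\theta/\sqrt s$. The bound on the rows of $F$ shows that $B$ has at most $s/\theta$ positions per row. The bound on the columns of $G$ gives the same per column. By Lemma 4,

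$$\begin{aligned}\langle F+G,H\rangle&\le\theta(1+1/\sqrt s)\|H\|_1+\theta\|P_BH\|_1\\&\le\big(\theta(1+1/\sqrt s)+2s\beta^2\big)\|H\|_1+s\rho(H).\end{aligned}$$

Now use Eq. (5), the bound $\|P_UNP_V\|_\infty\le s\beta^2$, and $3s\beta^2\le3\theta/\sqrt s$. ∎

## Appendix B: Proof of Theorem 1

Since $\mu(E)\ge1$, the hypothesis gives $\xi^2<1/2$. Put $\kappa=\sqrt{1-\xi^2}>1/2$, so that $\xi^2=a^2+b^2+2ab\kappa$ by Lemma 1.

We claim that for $S\in\{\Delta,\Omega^c\}$ and $s=\mu(S)$,

$$\|P_SH\|_1\le s^2\xi^2\|H\|_1+s\big(\rho(H)-ab\|H\|_1\big).\tag{6}$$

There are three cases.

- If $S$ is empty, both sides vanish.
- If $S$ is a nonempty matching, then $s=1$. Lemma 4 gives the claim, because $a^2+b^2\le\xi^2-ab$.
- Otherwise $s^2\ge2$. The hypothesis gives $s\xi<1$, so $s^2\kappa^2=s^2-s^2\xi^2>1$. Thus $s^2\xi^2\ge(a^2+b^2)s^2+2abs$, and Lemma 3 gives the claim.

Now $M(H)=\|H\|_1-\|P_{\Omega^c}H\|_1-2\|P_\Delta H\|_1$. Eq. (6), the choice of $\lambda$, and $\gamma\le ab$ give

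$$\rho(H)-\gamma\|H\|_1+\lambda M(H)\ge\lambda\Big(1-\big(2\mu(E)^2+\mu(\Omega^c)^2\big)\xi^2\Big)\|H\|_1 .$$

This is positive for $H\ne0$, so Lemma 2 applies. ∎

## Appendix C: Proof of Theorem 2

We first prove a sampling inequality that does not involve $E$. This is why the errors may depend on $\Omega$.

**Lemma 6.** *There is an absolute constant $C_0\ge2$ with the following property. Let $0<\eta\le1$ and $p\ge C_0\eta^{-2}\beta^2\log n$. With probability at least $1-n^{-4}$, both statements below hold.*

*(i) For all $H$,*

$$\|P_\Omega H\|_1\ge(1-2\eta)p\|H\|_1-2C_0\sqrt{np}\,\rho(H).$$

*(ii) For all $x$ in the column space of $X$, all $j$, all $d\in[0,n]$, and all sets $S$ of at most $pd$ rows observed in column $j$,*

$$\sum_{i\in S}|x_i|\le p\big(g_x(d)+2\eta\|x\|_1\big).$$

*The same holds with rows and columns exchanged.*

*Proof.* Let $\delta_{ij}$ be the indicator of $(i,j)\in\Omega$. Put

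$$L=C_0\sqrt{np},\qquad K=\Big\{H:\ \|H\|_1+\frac{L}{\eta p}\,\rho(H)\le1\Big\}.$$

Fix a set $Q$ of positions on which the $\delta_{ij}$ are independent, and a $1$-Lipschitz function $h$ with $h(0)=0$. Define

$$\zeta=\sup_{H\in K}\Big|\sum_{(i,j)\in Q}(\delta_{ij}-p)\,h(H_{ij})\Big|.$$

Let $W$ equal $\pm\delta_{ij}$ on $Q$, with independent uniform signs, and zero elsewhere. Let $q=20\log n$, and write $[\,\cdot\,]_q$ for the $L^q$ norm of a random variable.

Symmetrization replaces $\delta_{ij}-p$ by $W_{ij}$ at the cost of a factor $2$ in $L^q$. Conditionally on $\Omega$, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) removes $h$ at the cost of another factor $2$. With Eq. (5), this gives

$$[\zeta]_q\le4\Big[\sup_{H\in K}|\langle W,H\rangle|\Big]_q\le4\big[\|P_TW\|_\infty\big]_q+\frac{4\eta p}{L}\big[\|W\|\big]_q .$$

Below, $C_1,C_2,C_3$ are absolute constants.

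An entry of $P_TW$ equals $\langle W,P_T(e_ie_j^\top)\rangle$. The coefficient matrix has squared Frobenius norm at most $2\beta^2$. Its entries are inner products of two such matrices, so they are at most $2\beta^2$ in magnitude. Bernstein's inequality and $(n^2)^{1/q}\le e$ give

$$\big[\|P_TW\|_\infty\big]_q\le C_1\big(\beta\sqrt{p\log n}+\beta^2\log n\big).$$

A matrix with independent, symmetrically distributed entries, bounded by $1$ and of variance at most $p$, satisfies

$$\Pr\big(\|W\|\ge C_2\sqrt{np}+t\big)\le2ne^{-t^2/C_2}.$$

This is Corollary 3.12 of Bandeira and van Handel (2016), applied to the symmetric dilation. Since $\beta^2\ge1/n$, we have $np\ge\log n$, and so $[\|W\|]_q\le C_3\sqrt{np}$.

For large $C_0$ these bounds give $[\zeta]_q\le\eta p/e$. By Markov's inequality, $\zeta\le\eta p$ except with probability $n^{-20}$.

We apply this to the following pairs $(Q,h)$, of which there are at most $n^5$:

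- the upper triangle including the diagonal, and the strict lower triangle, with $h(u)=|u|$;
- each row and each column, with $h(u)=(|u|-\tau)_+$ for each multiple $\tau$ of $n^{-2}$ in $[0,1]$.

In both sampling models the indicators are independent on each of these sets. A union bound gives the stated probability.

Adding the two triangle bounds and rescaling $H$ proves (i).

For (ii), normalize $\|x\|_1=1$, so that $xe_j^\top\in K$. We have

$$g_x(d)=\min_{0\le\tau\le1}\Big(d\tau+\sum_i(|x_i|-\tau)_+\Big).$$

Round a minimizer up to a multiple $\tau$ of $n^{-2}$. This increases the expression by at most $1/n$, and $1/n\le\eta$ by the hypothesis on $p$. Hence

$$\sum_{i\in S}|x_i|\le pd\tau+\sum_i\delta_{ij}(|x_i|-\tau)_+\le p\big(g_x(d)+2\eta\big).\qquad∎$$

*Proof of Theorem 2.* Let $s=(1-\varepsilon)\sqrt{p/2}/\beta$, so that $\mu(E)\le s\le\sqrt{np}$. For large $C$, Eq. (2) gives $4/\sqrt s\le\varepsilon$. Since $(1-\varepsilon)^2(1+\varepsilon)\le1-\varepsilon$, Lemma 5 yields

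$$2\|P_\Delta H\|_1\le(1-\varepsilon)p\|H\|_1+4\sqrt{np}\,\rho(H).$$

Lemma 6(i) with $\eta=\varepsilon/4$ then gives

$$M(H)\ge\frac{\varepsilon p}2\|H\|_1-(2C_0+4)\sqrt{np}\,\rho(H).$$

Take $c=1/(2C_0+4)$. The expression in Lemma 2 is at least $\big(\tfrac12c\varepsilon\sqrt{p/n}-\gamma\big)\|H\|_1$. By Eq. (2), this is positive for $H\ne0$.

The first consequence follows from $\beta\le\xi$. If $X$ is symmetric, then $a=b=\beta$, and Eq. (2) gives $\beta^2\le\varepsilon$. By Lemma 1, $\xi=2\beta\sqrt{1-\beta^2}\ge2\beta(1-\varepsilon)$. The second consequence follows because $1-2\varepsilon\le(1-\varepsilon)^2$. ∎

## Appendix D: Proof of Theorem 3

Write $d=d(X)$ and $\Gamma(H)=2\beta^2\|H\|_1+\rho(H)$. Recall that $d/n\ge1/(2\nu)$.

**Lemma 7.** *If $S$ has at most $w$ positions in each row and $\mu(S)\le w$, then*

$$\|P_S((I-P_U)H)\|_1\le w\,\Gamma(H).$$

*Proof.* Let $N=P_S\operatorname{sgn}((I-P_U)H)$. The left side equals $\langle NP_V-P_UNP_V,H\rangle+\langle N,R\rangle$. Both $NP_V$ and $P_UNP_V$ have entries bounded by $w\beta^2$, and $\|N\|\le w$. ∎

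*Proof of (a).* Set

$$\eta=\frac{\varepsilon}{100\nu},\qquad s=(1-\varepsilon)\sqrt{pd},\qquad t=\frac{\eta p}{\beta^2},\qquad w=\frac\nu\eta\sqrt{\frac np}.$$

Then $s\le\sqrt{np}\le pw$ and $\lambda=\beta^2/(\eta p)$. For large $C$, Eq. (3) implies the hypothesis of Lemma 6, and also

$$w\beta^2=\frac{\nu^2}{\eta\sqrt{np}}\le\frac{\eta}{2C_0+8}.\tag{7}$$

We work on the event of Lemma 6.

*Step 1: one column.* Let $x$ be in the column space with $\|x\|_1=1$. The function $g_x$ is concave, with $g_x(d)\le1/2$ and $g_x(n)=1$. So its slope to the left of $d$ is at least $1/(2n)$, and

$$g_x((1-\varepsilon)d)\le\frac12-\frac{\varepsilon}{4\nu}=\frac12-25\eta .$$

Each column of $\Delta$ has at most $s^2\le p(1-\varepsilon)d$ positions. By Lemma 6(ii), for every $j$ and every $x$ in the column space,

$$\sum_{i:(i,j)\in\Delta}|x_i|\le p\kappa\|x\|_1,\qquad\text{where }\kappa=\tfrac12-23\eta.\tag{8}$$

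*Step 2: few columns are heavy.* Let $J$ be the set of columns with more than $t$ errors, and let $A$ be the indicator matrix of $\Delta$. Then

$$t|J|\le\mathbf 1^\top A\mathbf 1_J\le s\sqrt{n|J|}.$$

Hence $|J|\le\sqrt{n|J|}\le sn/t\le w$. The same bounds hold for the set $J'$ of rows with more than $t$ errors.

*Step 3: splitting the errors.* View $\Delta$ as a bipartite graph on the rows and columns. Its largest eigenvalue is at most $s$. So every nonempty subgraph has average degree at most $s$, and thus a vertex of degree at most $s$.

Delete such vertices one at a time. When a row is deleted, put its remaining edges in $\Delta_1$. When a column is deleted, put them in $\Delta_2$. Then $\Delta_1$ has at most $s$ positions per row, and $\Delta_2$ has at most $s$ per column.

*Step 4: the mass on the errors.* Split $H=P_UH+(I-P_U)H$ on $\Delta_1$. There are three contributions.

- By Lemma 7, $(I-P_U)H$ contributes at most $s\Gamma(H)$.
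- We have $|(P_UH)_{ij}|\le\beta^2\|He_j\|_1$. So the columns of $P_UH$ outside $J$ contribute at most $t\beta^2\|H\|_1=\eta p\|H\|_1$.
- By Eq. (8), the columns in $J$ contribute at most $p\kappa\|P_{[n]\times J}(P_UH)\|_1$. Since $\mu([n]\times J)=\sqrt{n|J|}\le w$, Lemma 7 bounds this by $p\kappa\big(\|P_{[n]\times J}H\|_1+w\Gamma(H)\big)$.

The transposed argument applies to $\Delta_2$ and $J'$. By Lemma 4 applied to $J'\times J$,

$$\|P_{[n]\times J}H\|_1+\|P_{J'\times[n]}H\|_1\le\|H\|_1+\|P_{J'\times J}H\|_1\le\|H\|_1+w\Gamma(H).$$

Adding all contributions, and using $s\le pw$ and $\kappa\le1/2$, we obtain

$$\|P_\Delta H\|_1\le p(\kappa+2\eta)\|H\|_1+4pw\,\Gamma(H).$$

*Step 5: conclusion.* Eq. (7) gives $16w\beta^2\le2\eta$. Combining the last bound with Lemma 6(i),

$$M(H)\ge38\eta p\|H\|_1-(2C_0+8)\,pw\,\rho(H).$$

Eq. (7) also gives $\lambda(2C_0+8)pw\le1$. So the expression in Lemma 2 is at least $(38\beta^2-\gamma)\|H\|_1$, which is positive for $H\ne0$. ∎

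*Proof of (b).* By compactness and continuity, some $x$ in the column or row space has $\|x\|_1=1$ and $g_x(d)=1/2$. After transposing if necessary, assume it lies in the column space.

Let $S$ index its $\lceil(1+\varepsilon)d\rceil$ largest entries in magnitude. By concavity, $g_x$ lies above the chord from $(d,1/2)$ to $(n,1)$. Hence

$$\sum_{i\in S}|x_i|\ge\frac12+\frac{\varepsilon}{4\nu}.$$

Consider

$$D=\sum_{i\in S}\delta_{i1}|x_i|-\sum_{i\notin S}\delta_{i1}|x_i| .$$

Its mean is at least $p\varepsilon/(2\nu)$. Its terms are independent and bounded by $\beta^2$, and its variance is at most $p\beta^2$. By Bernstein's inequality, $D>0$ except with probability $\exp(-c'\varepsilon^2np/\nu^3)$, for an absolute constant $c'>0$.

Eq. (3) gives $d\ge pd\ge np/(2\nu)\ge\tfrac12C\varepsilon^{-4}\log n$. In particular $|S|\le(1+3\varepsilon/2)d$. By a Chernoff bound, the set $\Delta=(S\times\{1\})\cap\Omega$ has at most $(1+\varepsilon)^2pd$ elements, except with probability $\exp(-c'\varepsilon^2pd)$. For large $C$, the two failure probabilities sum to at most $n^{-4}$.

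Choose the sign of $H=\pm xe_1^\top$ so that $\langle UV^\top,H\rangle\le0$, and put $E=P_\Delta H$. Then $\mu(E)\le(1+\varepsilon)\sqrt{pd}$.

For $0<u<1$, the pair $(X+uH,\ E-uP_\Omega H)$ is feasible. Its second component has $\ell_1$ norm $\|E\|_1-uD$. Since $\rho(H)=0$, its first component has nuclear norm at most $\|X\|_*+o(u)$ as $u\downarrow0$. For each $\lambda>0$, a small $u$ therefore lowers the objective.

The total failure probability in (a) and (b) is at most $2n^{-4}\le n^{-3}$. ∎
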